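# The Label Cost of Self-Tuning in Selective Sampling for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective sampling algorithm is self-tuning if it satisfies a Perceptron-type mistake bound on every sequence and against comparison vectors of every norm. The self-tuning algorithm of Cesa-Bianchi, Gentile, and Zaniboni (2006) queries a constant fraction of the labels of unit-norm instances. We show that a constant fraction can be unavoidable even when tuning would make almost all labels unnecessary. For every self-tuning algorithm and every large horizon $n$, we construct an i.i.d. source in dimension $n$ on which the algorithm queries $\Omega(n)$ labels in expectation. The hinge risk of this source is minimized, over the whole space, by a vector of norm $\sqrt2$, and the minimum is of order $1/\log n$. An algorithm tuned to that norm keeps the mistake bound on every sequence against all vectors of at most that norm, and queries only $O(\log^2 n)$ labels in expectation on the same source.

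**Keywords:** selective sampling, on-line learning, label complexity, parameter tuning, lower bounds

## 1. Introduction

In selective sampling, a learner classifies a stream of instances and sees only the labels it asks for. It is charged for all its mistakes, including those it never observes. When labels are costly, one would like to keep the guarantees of fully supervised learning while asking for as few labels as the data allow.

Cesa-Bianchi, Gentile, and Zaniboni (2006) showed that a randomized query rule preserves the Perceptron mistake bound in expectation. Their first algorithm has a parameter whose best value depends on the comparison vector. Their second algorithm tunes itself, but on unit-norm instances its query probability never falls below a positive constant. They found it wasteful in experiments, and asked for an analyzable adaptive algorithm that is also competitive. We study one formal version of this question. *Can an algorithm keep the mistake bound for all norms, while using about as many labels as an algorithm that is told the norm of the best vector?*

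Several results suggest that it might. Other update and query rules were analyzed by Lu et al. (2016), Raj and Bach (2022), and Haimovich et al. (2024). With a known norm bound, van der Hoeven et al. (2021) obtain surrogate regret and label count of order $\sqrt n$. For prediction with experts, Castro et al. (2023) keep the worst-case regret while using about $\sqrt n$ labels on benign data. Moreover, the square loss of the best linear predictor can be estimated from far fewer labels than are needed to learn it (Kong and Valiant, 2018), a fact used for model selection by Foster et al. (2019). One could therefore hope to start with a small norm and run a cheap test of whether a larger one would help.

In this paper we prove that no such scheme works in general. On a suitable i.i.d. source in dimension $n$, with noise level of order $1/\log n$, tuning reduces the expected number of labels from $\Omega(n)$ to $O(\log^2 n)$. The lower bound is optimal up to its constant. It allows unlimited memory and computation, and any constant factor in the mistake bound.

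We know of no earlier separation of this kind. The label efficient lower bounds of Helmbold and Panizza (1997) and Cesa-Bianchi et al. (2005) concern a comparison class known in advance. Those of Marinov and Zimmert (2021) concern model selection under bandit feedback. The closest results are on testing halfspaces. Under the Gaussian distribution, about the square root of the dimension suffices (Balcan et al., 2012). Under an unknown distribution, there are nearly linear and linear lower bounds (Chen and Patel, 2022; Chen et al., 2026). These bounds concern the zero-one loss and do not control the norm of the separating vector. We need such control, since a mistake bound is informative only when the squared norm is small compared with the number of mistakes at stake.

Section 2 presents the tuned algorithm that serves as our benchmark. Section 3 states and proves the lower bound. Section 4 lists some open problems.

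### Notation and basic definitions

An example is a pair $(x,y)$ with $\|x\|\le1$ and $y\in\{-1,+1\}$. In trial $t$ the algorithm sees $x_t$, predicts $\widehat y_t$, and decides whether to query $y_t$. Both choices may be randomized and may depend on all earlier instances and queried labels. We write $M_t$ for the indicator of a mistake, $Z_t$ for the indicator of a query, and $Q=\sum_{t\le n}Z_t$. The margin is absorbed in the comparison vector, so that
$$\ell_t(u)=(1-y_tu^\top x_t)_+,\qquad L_n(u)=\sum_{t=1}^n\ell_t(u).$$

An algorithm is *$C$-self-tuning at horizon $n$* if, for every fixed sequence of $n$ examples in $\mathbb R^n$ and every $u\in\mathbb R^n$,
$$\mathbb E\Big[\sum_{t=1}^nM_t\Big]\le C\big(L_n(u)+\|u\|^2+1\big).\tag{1}$$
Theorem 2 of Cesa-Bianchi et al. (2006) implies (1) for their adaptive algorithm, with $C$ depending only on its parameter $\beta$.

A *source* is a distribution from which examples are drawn independently. Its *hinge risk* is $F(u)=\mathbb E(1-yu^\top x)_+$, and $F^*=\inf_uF(u)$.

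## 2. Selective Sampling Perceptron: Tuned Version

The algorithm in Figure 1 receives a bound $U$ on the norm. Unlike the algorithms of Cesa-Bianchi et al. (2006), it lowers its query rate after each update. Its randomized prediction exploits the gap between hinge loss and zero-one loss, an idea taken from van der Hoeven (2020) and van der Hoeven et al. (2021).

> **Parameter:** $U>0$. Set $\kappa=1/(16U^2)$.
>
> **Initialization:** $w_0=0$, $K_0=0$.
>
> For $t=1,2,\dots$
> 1. Observe $x_t$ and compute $\widehat p_t=w_{t-1}^\top x_t$.
> 2. Predict $\mathrm{SGN}(\widehat p_t+\zeta_t)$, with $\zeta_t$ uniform on $[-1/2,1/2]$.
> 3. Query $y_t$ with probability $q_t=(1+\kappa)^{-K_{t-1}}$.
> 4. If $y_t$ is queried and $y_t\widehat p_t<1/2$, let $w_t$ be the projection of $w_{t-1}+y_tx_t/2$ on the ball of radius $U$, and let $K_t=K_{t-1}+1$. Otherwise leave both unchanged.

*Figure 1: A selective sampling Perceptron tuned to the norm $U$.*

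**Theorem 1** *On every sequence of examples, and for every $u$ with $\|u\|\le U$, the algorithm of Figure 1 satisfies*
$$\mathbb E\Big[\sum_{t=1}^nM_t\Big]\le L_n(u)+\|u\|^2 .$$
*On every source with $F^*>0$, it satisfies*
$$\mathbb E\,Q\le\frac{(1+2U)(1+16U^2)}{F^*}\,\ln\Big(1+\frac n{16U^2}\Big).$$

The mistake bound is no larger than the tuned bound of Cesa-Bianchi et al. (2006, Equation 1), when the latter is written with the full cumulative hinge loss. Predicting $\mathrm{SGN}(\widehat p_t)$ instead at most doubles the mistake bound and leaves the queries unchanged.

**Proof of Theorem 1.** We weight the usual Perceptron potential by the inverse query rate. Let $\Delta_t=\|w_t-u\|^2\le4U^2$, and let $I_t$ be the indicator of $y_t\widehat p_t<1/2$. In an update trial,
$$\Delta_{t-1}-\Delta_t\ \ge\ y_t(u-w_{t-1})^\top x_t-\tfrac14\ \ge\ \big(\tfrac12-y_t\widehat p_t\big)-\ell_t(u)+\tfrac14 .$$
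We have $1/q_{t+1}=(1+\kappa Z_tI_t)/q_t$ and $\kappa\Delta_t\le1/4$. Hence, in every trial,
$$\frac{Z_tI_t}{q_t}\Big(\tfrac12-y_t\widehat p_t-\ell_t(u)\Big)\le\frac{\Delta_{t-1}}{q_t}-\frac{\Delta_t}{q_{t+1}} .$$
Sum over $t$ and take expectations. The conditional mean of $Z_t$ is $q_t$, and the conditional probability of a mistake is at most $I_t(1/2-y_t\widehat p_t)$. This gives the first claim.

The recursion for $1/q_t$ also gives $\mathbb E(1+\kappa)^{K_n}\le1+\kappa n$. By Jensen's inequality,
$$\mathbb EK_n\le(1+1/\kappa)\ln(1+\kappa n).$$
For $\|w\|\le U$ we have $F^*\le F(2w)\le(1+2U)\,\mathbb P(yw^\top x<1/2)$. Given the past, $Z_t$ is independent of $(x_t,y_t)$. Therefore $\mathbb EK_n\ge F^*\,\mathbb EQ/(1+2U)$, which gives the second claim. ∎

## 3. A Lower Bound for Self-Tuning Algorithms

The following is our main result.

**Theorem 2** *For every $C\ge1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $G$ be an integer with $\ln n\le G\le\sqrt n$. For every algorithm that is $C$-self-tuning at horizon $n$, there is a finitely supported source in $\mathbb R^n$ such that:*

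1. *A vector $u^*$ of norm $\sqrt2$ minimizes $F$ over $\mathbb R^n$, and $\frac2{5G}\le F^*\le\frac1{2G}$. Moreover, $\mathbb E\inf_u\big(L_n(u)+\|u\|^2\big)\ge\frac34nF^*$.*
2. *The algorithm of Figure 1 with $U=\sqrt2$ makes at most $nF^*+2$ mistakes and queries at most $320\,G\ln n$ labels, both in expectation.*
3. *The self-tuning algorithm has $\mathbb E\,Q\ge cn$.*

The choice $G=\lceil\ln n\rceil$ gives the announced separation. By part 1, large norms offer no real improvement of (1) on this source. Even a vector chosen after seeing the sample lowers the expected bound by a factor of at most $4/3$, apart from an additive constant. The labels are spent because the algorithm cannot verify this fact. The proof also applies if the algorithm is told the distribution of the instances.

We build two random sources, called world 0 and world 1, with the same instance distribution. In both, the negative examples are rare *needles*, each hidden in a *haystack* of positive examples. In world 0 a vector of large norm fits most needles cheaply, so (1) forces the algorithm to find them. In world 1 the mean of the needles is a convex combination of positive instances, which makes $u^*$ optimal. The two worlds look alike until a constant fraction of the needles has been found.

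We borrow several tools. The world is encoded by secret sharing (Shamir, 1979) and coset coding (Ozarow and Wyner, 1984), composed recursively to reduce leakage as in Ananth et al. (2018). The code is expressed through the linear inequalities of a dynamic program (Martin et al., 1990). It is placed behind a dense linear map, an idea suggested by Aaronson and Ambainis (2015). Comparing two random halfspaces by replacing their weights piece by piece follows Chen et al. (2015).

Throughout this section, $n$ is large in terms of $C$, and asymptotic statements are uniform in $G$. We fix the constants
$$A=\lceil6400\,C\rceil,\quad\delta=A^{-2},\quad J=\lceil10/\delta^2\rceil,\quad\tau=\frac1{2J},\quad\rho=\frac{\tau^4}{16A^{12}} .$$

### 3.1 Hiding a Symbol

Let $h=\lceil\log_2(2\log_2n)\rceil$. Let $s$ be the smallest power of two with $s\ge h/\delta$, and let $\mathbb F$ be the field with $s$ elements. Put $D_0=J\log_2s$ and $D_i=D_0s^i$. Then $8\le s=O(\log\log n)$ and $D_h=n^{o(1)}$. A *$\tau$-random set* of coordinates contains each coordinate independently with probability $\tau$.

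**Lemma 3** *There are a map $\mathrm{enc}:\mathbb F\times\mathbb F^4\to\{-1,+1\}^{D_0}$ and a family of coordinate sets, called exposing, such that:*

1. *If $a\ne a'$, then $\mathrm{enc}(a,r)^\top\mathrm{enc}(a',r')\le\delta D_0$ for all $r,r'$.*
2. *For uniform $r$, the restriction of $\mathrm{enc}(a,r)$ to a non-exposing set has a law that does not depend on $a$.*
3. *A $\tau$-random set is exposing with probability at most $1/(2s^2)$.*

**Proof.** View $a$ and $r$ as binary vectors. Let $\mathrm{enc}(a,r)=(-1)^{\Gamma_1a+\Gamma_2r}$ coordinatewise, where $\Gamma_1,\Gamma_2$ are uniformly random binary matrices. The inner product in part 1 is the coordinate sum of $\mathrm{enc}(a-a',r-r')$. By Hoeffding's inequality, part 1 fails with probability at most $s^5e^{-\delta^2D_0/2}<1/2$.

Call a set exposing if the corresponding rows of $\Gamma_2$ are linearly dependent. On any other set the restriction is uniform, which gives part 2. A fixed set of size $k$ is exposing with probability at most $2^ks^{-4}$. So the probability in part 3 has mean at most $(1+\tau)^{D_0}s^{-4}\le s^{-3}$ over $\Gamma_2$. By Markov's inequality, it is at most $2s^{-3}\le1/(2s^2)$ for at least half of the matrices. Some choice therefore satisfies all three parts. ∎

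To encode a symbol of $\mathbb F$, place it at the root of a complete $s$-ary tree of height $h$. The children of a node $N$ are written $N_j$, for $j\in\mathbb F$. An internal node with symbol $a_N$ draws a uniform $r_N\in\mathbb F$ and gives the symbol $r_N+a_Nj$ to child $N_j$. A leaf draws a uniform $r_N\in\mathbb F^4$ and outputs $\mathrm{enc}(a_N,r_N)$. All draws are independent. The leaf outputs together form a *block* of $D_h$ signs.

**Lemma 4** *Reveal a $\tau$-random set of coordinates of a block, together with their values. For any two root symbols, the resulting laws are at total variation distance at most $n^{-2}$.*

**Proof.** Call a leaf exposed if its revealed set is exposing. Call an internal node exposed if at least two of its children are exposed.

Fix the revealed set. We claim that the revealed signs below an unexposed node have a law that does not depend on its symbol. For leaves this is Lemma 3. At an internal node, the subtrees are independent given the children's symbols. By induction, at most one of these symbols affects the law, and any single child's symbol is uniform. This proves the claim.

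Let $f_i$ be the probability that a node of height $i$ is exposed. Then $s^2f_0\le1/2$ and $s^2f_i\le(s^2f_{i-1})^2$. Hence $f_h\le2^{-2^h}\le n^{-2}$. ∎

### 3.2 The Two Worlds

Let $d$ be the largest multiple of $D_h$ such that $P=A^4d$ satisfies $5A^3GP\le n$. Since $GD_h=o(n)$,
$$5A^3GP\le n\le8A^3GP .\tag{2}$$
In particular, $d$ and $P$ are $\Omega(\sqrt n)$.

Let $v\in\{-1,+1\}^d$ consist of $d/D_h$ independent blocks. All of them encode the symbol $0$ in world 0, and the symbol $1$ in world 1. For $g=1,\dots,P$, draw independently a uniform $z_g\in\{-1,+1\}^d$, a standard Gaussian $\xi_g$, and a uniform $k_g\in\{1,\dots,G\}$. Set
$$S_g=v^\top z_g/\sqrt d,\qquad\chi_g=\mathrm{SGN}(AS_g+\xi_g).$$
Haystack $g$ consists of the $2G$ *cells* $(g,\sigma,k)$, where $\sigma=\pm1$ and $1\le k\le G$. Its needle is the cell $(g,\chi_g,k_g)$.

We describe instances through linear forms in a vector $\theta$. The coordinates of $\theta$ are:

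- $\mu_{g,\sigma,k}$ for each cell, and $\nu_{g,\sigma}$ for each pair $(g,\sigma)$;
- a vector $\omega\in\mathbb R^d$, whose part at leaf $N$ is written $\omega_N$;
- $T_{N,a}$ for each node $N$ of each tree and each $a\in\mathbb F$;
- one further coordinate $\lambda$.

Let $\psi_{g,\sigma,k}=\mu_{g,\sigma,k}+\nu_{g,\sigma}$. The following forms are called *checks*.

| Type | One check for each | Form | Weight |
|---|---|---|---|
| (a) | cell | $\psi_{g,\sigma,k}-\sigma\,\omega^\top z_g/\sqrt d$ | $1$ |
| (b) | $j\le d$ and sign | $\pm\omega_j-\lambda$ | $G$ |
| (c) | leaf $N$ and $(a,r)\in\mathbb F\times\mathbb F^4$ | $\mathrm{enc}(a,r)^\top\omega_N/D_0-T_{N,a}-\delta\lambda$ | $A^4D_0$ |
| (d) | $N$ of height $i\ge1$ and $(a,r)\in\mathbb F^2$ | $\frac{2^{1-i}}s\sum_{j\in\mathbb F}T_{N_j,\,r+aj}-2^{-i}T_{N,a}-\lambda/s$ | $A^4D_i$ |
| (e) | root $N$ | $2^{-h}T_{N,1}$ | $A^4D_h$ |

Identify a form $\varphi$ with its coefficient vector, and put $x(\varphi)=(1,-\varphi)/\sqrt2$. The source draws an entry of the following list with probability proportional to its weight:

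- for each cell, $x(\psi_{g,\sigma,k}/10)$, with weight $1$;
- for each check $\varphi$, the instance $x(\varphi/\|\varphi\|)$, with the weight in the table;
- $x(\lambda)$, with weight $3\delta P$;
- $x(0)$, with weight $P$.

The needles have label $-1$, and all other entries have label $+1$. Every instance has norm at most $1$, and the instance distribution depends only on $z=(z_1,\dots,z_P)$.

The total weight is $W=4GP+2Gd+P(s^5+hs^2+2+3\delta)$. Since $s^5+hs^2=o(G)$, we obtain from (2) that
$$4GP\le W\le5GP,\qquad A^3\le m\le2A^3,\quad\text{where } m=n/W.\tag{3}$$
Thus each cell occurs $m$ times on average. There are at most $2d$ nodes, so the dimension is at most $2GP+2P+d+2ds+2\le n$. We pad with zeros to reach $\mathbb R^n$.

For $u=\sqrt2(1,\theta)$, the hinge loss at $x(\varphi)$ is $\varphi(\theta)_+$ if the label is $+1$, and $(2-\varphi(\theta))_+$ if the label is $-1$. In particular, $u^*=\sqrt2(1,0)$ has risk $2P/W$ in both worlds.

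### 3.3 The Hinge Risk in Each World

**Lemma 5** *In world 0, a $C$-self-tuning algorithm makes at most $mP/10$ mistakes in expectation, where the expectation includes the draw of the source.*

**Proof.** We exhibit a vector $\theta$ at which all checks are nonpositive. Set $\omega=v$, $\lambda=1$ and $\nu_{g,\sigma}=\min\{0,\sigma S_g\}$. Let $\mu$ equal $(\chi_gS_g)_+$ at the needle of haystack $g$, and zero at all other cells. For $N$ of height $i$, let $T_{N,a}=2^i$ if $a=a_N$, and zero otherwise.

At the needle, $\psi=\chi_gS_g$. At any other cell, $\psi=\min\{0,\sigma S_g\}$. So the checks (a) are nonpositive, as are (b) and (e). The checks (c) and (d) with $a=a_N$ are nonpositive because their first term is at most $1$ and their second term is $-1$. For $a\ne a_N$, type (c) is covered by Lemma 3. For type (d), the lines $r+aj$ and $r_N+a_Nj$ meet at exactly one $j$, so the first term is $1/s$.

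Now take $u=\sqrt2(1,10A\theta)$. Only $x(\lambda)$ and the needles can have positive loss. The weighted loss of $x(\lambda)$ is $30P/A$. Needle $g$ has loss $(2-A\chi_gS_g)_+$. This is at most $2+|\xi_g|$, and it vanishes when $A|S_g|>2+|\xi_g|$. By the central limit theorem, its mean is at most
$$\sqrt{2/\pi}\;\mathbb E(2+|\xi_g|)^2/A+o(1)\le7/A .$$
Hence $\mathbb E[nF(u)]\le37mP/A$. Also,
$$\mathbb E\|\theta\|^2\le2P+d+1+d\sum_{i\ge0}(4/s)^i\le3P .$$
It follows that $\mathbb E\|u\|^2+1\le603A^2P\le603mP/A$. By (1), the expected number of mistakes is at most $640\,CmP/A\le mP/10$. ∎

We turn to world 1. By symmetry, $\mathbb E[\chi_gz_g\mid v]=\bar c\,v/\sqrt d$, where $\bar c=\mathbb E[\chi_gS_g]\in[0,1]$. Define $\varepsilon\in\mathbb R^d$ by
$$\frac1{\sqrt d}\sum_g\chi_gz_g=\bar cA^4v+\varepsilon .\tag{4}$$
Call the outcome *typical* if $\|\varepsilon\|_1\le20\delta P$ and $\|\varepsilon\|_\infty\le G$. This event does not involve the positions $k_g$.

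Given $v$, each $\varepsilon_j$ is a centered sum of independent terms, with variance at most $A^4$. So $\mathbb E\|\varepsilon\|_1\le A^2d=\delta P$. Hoeffding's inequality gives $\mathbb P(\|\varepsilon\|_\infty>G)\le2d\,e^{-G^2/(2A^4)}=o(1)$. The outcome is therefore typical with probability at least $0.95-o(1)$.

**Lemma 6** *Every typical source of world 1 satisfies part 1 of Theorem 2.*

**Proof.** We write the sum of the needle instances as a nonnegative combination of positive instances, and then apply weak duality.

At each node $N$ of height $i$, take the check indexed by $(a_N,r_N)$ with coefficient $D_i$. Add each check (e) with coefficient $D_h$. All roots carry the symbol $1$, so the $T$ terms cancel. The resulting form is
$$\Phi=v^\top\omega-d(\delta+h/s)\lambda .$$
Let $\psi_g$ be the form of needle $g$. By (4),
$$\sum_g\psi_g=\sum_g\Big(\psi_g-\frac{\chi_g\,\omega^\top z_g}{\sqrt d}\Big)+\sum_j|\varepsilon_j|\big(\mathrm{SGN}(\varepsilon_j)\,\omega_j-\lambda\big)+\bar cA^4\Phi+\Lambda\lambda ,\tag{5}$$
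where $\Lambda=\bar cP(\delta+h/s)+\|\varepsilon\|_1\le22\delta P$.

The right-hand side is a nonnegative combination of checks and of $\lambda$. We add up coefficient times norm over its terms. Types (a) and (c) contribute at most $2P$ each. Types (b) and (e) and the form $\lambda$ contribute at most $P$ each. A check (d) at height $i$ has norm at most $2^{1-i}+1/s$, so type (d) contributes at most $P(2+h/s)\le3P$. The total is at most $10P$.

Give the instance of each form $\varphi$ on the right of (5) a multiplier $\alpha$, equal to its coefficient times $\|\varphi\|/10$. These multipliers sum to at most $P$. Give $x(0)$ the remainder, so that the sum is exactly $P$. No multiplier exceeds the weight of its entry, because checks have norm at most $2$ and the outcome is typical. By (5),
$$\sum_gx(\psi_g/10)=\sum\alpha\,x ,$$
where the sum on the right runs over the positive entries just listed.

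Give each needle the multiplier $1$, and all remaining entries the multiplier $0$. For a random entry $(x,y)$, let $\eta\in[0,1]$ be its multiplier divided by its weight. We have shown that $\mathbb E\eta=2P/W$ and $\mathbb E[\eta yx]=0$. Thus, for every $u$,
$$F(u)\ge\mathbb E\big[\eta(1-yu^\top x)\big]=2P/W=F(u^*) .$$
The bounds on $F^*$ follow from (3). Finally, for every $u$,
$$L_n(u)+\|u\|^2\ge\sum_t\eta_t-\frac14\Big\|\sum_t\eta_ty_tx_t\Big\|^2 .$$
The vectors $\eta_ty_tx_t$ are independent and centered, and their second moments are at most $F^*$. So the right-hand side has mean at least $\frac34nF^*$. ∎

### 3.4 Telling the Worlds Apart

**Lemma 7** *Suppose a randomized procedure is given $z$, adaptively reads at most $\rho P$ of the signs $\chi_g$, and then accepts or rejects. Its acceptance probabilities in the two worlds differ by $o(1)$, uniformly over all such procedures.*

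**Proof.** We show that, for any one block, the readings can be simulated from a $\tau$-random set of its coordinates.

For a block $B$, write $z_{g,B}$ and $v_B$ for the restrictions to $B$. Consider all products of four coordinates of $z_g$ from a common block. By Hoeffding's inequality, all their averages over $g$ are within $D_h^{-2}$ of their means, except with probability $2dD_h^3\exp(-P/(2D_h^4))=o(1)$. Fix such a $z$. For every block $B$ and every unit vector $e$,
$$\sum_g(e^\top z_{g,B})^4\le P\big(3+\|e\|_1^4D_h^{-2}\big)\le4P .$$
Put $b_g=Az_{g,B}/\sqrt d$. By the Cauchy–Schwarz inequality, every set $\mathcal G$ of at most $\rho P$ indices satisfies
$$\sum_{g\in\mathcal G}b_gb_g^\top\preceq2\sqrt\rho\,A^6I=\frac{\tau^2}2I .\tag{6}$$

Change the root symbols from $0$ to $1$ one block at a time. When changing block $B$, condition on all other blocks. Then $\chi_g$ is a known function of $Y_g=b_g^\top v_B+\xi_g$. We may assume that no sign is read twice.

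All requested values $Y_g$ can be generated from a single vector $V\sim\mathcal N(\Pi v_B,\Pi)$, with $\Pi=\tau^2I$. To see this, suppose $g$ is requested, and put $\Pi'=\Pi-b_gb_g^\top$. If $V'\sim\mathcal N(\Pi'v_B,\Pi')$ is independent of $Y_g$, then $V'+b_gY_g$ has the law of $V$. By factorization of the Gaussian density, this sum is a sufficient statistic for $v_B$. We can therefore sample $(Y_g,V')$ given $V$ without knowing $v_B$. We answer with $Y_g$ and continue with $(V',\Pi')$. Given $v_B$ and the answers so far, the current vector again has the stated Gaussian law. By (6), the current matrix stays positive definite.

The coordinates $V_j/\tau$ of the initial vector are independent given $v_B$, with laws $\mathcal N(\tau v_j,1)$. The two laws $\mathcal N(\pm\tau,1)$ are at total variation distance at most $\tau$. So they can be written as $(1-\tau)\mathcal R+\tau\mathcal R_\pm$ with a common probability measure $\mathcal R$. Hence $V$ can be generated from the values of $v_B$ on a $\tau$-random set.

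By Lemma 4, changing one block changes the acceptance probability by at most $n^{-2}$. There are at most $n$ blocks. ∎

### 3.5 Proof of Theorem 2

Say that a trial *probes* $(g,k)$ if its instance is a cell $(g,\sigma,k)$ and the algorithm either queries it or predicts $-1$. Haystack $g$ is *hit* if $(g,k_g)$ is probed. Let $R$ be the number of probing trials, let $H$ be the number of haystacks hit, and let $\mathcal E$ be the event $H>\rho P$.

We first show that $\mathcal E$ is likely in world 0. Let $n_g$ count the occurrences of needle $g$. It has mean $m$ and variance at most $m$. If haystack $g$ is never hit, all these occurrences are mistakes. Thus
$$\sum_tM_t\ge m(P-H)-\sum_g|n_g-m| .$$
The last sum has mean at most $P\sqrt m\le mP/10$. By Lemma 5, $\mathbb EH\ge0.8P$. Since $H\le P$, we get $\mathbb P(\mathcal E)\ge0.8-\rho\ge0.7$.

Next, $\mathcal E$ can be decided by a procedure as in Lemma 7. The procedure draws the positions $k_g$ and the instances, and runs the algorithm. It answers $+1$ to all queries except those at cells $(g,\sigma,k_g)$. For those it reads $\chi_g$, and answers $-1$ exactly when $\sigma=\chi_g$. It accepts, without a further reading, as soon as more than $\rho P$ haystacks have been hit. Therefore $\mathbb P(\mathcal E)\ge0.7-o(1)$ in world 1.

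It follows that we can fix a typical outcome of the trees, of $z$ and of $\chi$ in world 1, given which $\mathcal E$ has probability at least $1/2$. From now on we condition on this outcome. The positions $k_g$ are still independent and uniform, and $\mathbb EH\ge\rho P/2$.

We now count probes. The run is determined by the instances, the algorithm's coins, and the record of which probes $(g,k)$ had $k=k_g$. Given this information up to any trial, the position in a haystack not yet hit is uniform among its unprobed indices. If that haystack has received fewer than $G/2$ probes, the next probe hits it with probability at most $2/G$. At most $2R/G$ haystacks receive $G/2$ probes or more. Hence $\mathbb EH\le4\,\mathbb ER/G$, and so
$$\mathbb ER\ge\rho GP/8 .$$

A prediction of $-1$ is either a mistake or is made at a needle. Thus $R\le Q+\sum_tM_t+\sum_gn_g$. Applying (1) with $u^*$ gives $\mathbb E\sum_tM_t\le C(2mP+3)$. Since $m\le2A^3$ and $G\ge\ln n$, for large $n$ we obtain
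$$\mathbb EQ\ \ge\ \frac{\rho GP}8-C(2mP+3)-mP\ \ge\ \frac{\rho GP}{16}\ \ge\ \frac{\rho}{128A^3}\,n ,$$
where the last step uses (2). Fix positions $k_g$ for which the expected number of queries is at least this large. This determines the source and proves part 3.

Part 1 is Lemma 6. Part 2 follows from Theorem 1 with $u=u^*$, since $1/F^*\le5G/2$ and $(1+2\sqrt2)\cdot33\cdot\frac52<320$. ∎

## 4. Conclusions and Open Problems

Requiring a Perceptron-type bound for all norms can raise the label cost on an i.i.d. source from $O(\log^2n)$ to $\Omega(n)$, although the best vector has constant norm. So no redesign of the adaptive selective sampling Perceptron can retain its guarantee and also compete in labels with the best tuning on every source.

Our sources are artificial. They depend on the horizon, their dimension grows with it, and the constant $c$ is very small. The result therefore leaves room for adaptive algorithms that do well on natural data. It would be useful to know which noise conditions make self-tuning cheap, for instance whether it is enough that the small-norm classifier be Bayes optimal.

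We have not determined the best dependence of $c$ on $C$. We also leave open whether an equally strong separation holds for the mistake bounds of Winnow and of the second-order Perceptron.
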